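# A one-inequality convergence proof of an inexact alternating direction method for monotone variational inequalities with linear equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sun and Liu proved that their inexact alternating direction method (ADM) converges for continuous monotone variational inequalities in $\mathbb R^n$ with linear equality constraints, provided that a primal-dual solution exists and the fixed relative error tolerance is less than one. We give a short proof of this theorem that needs no lemmas. The intermediate point of each iteration minimizes an explicit affine function, and the inequality expressing this fact yields boundedness, optimality of a cluster point, and convergence of the whole sequence. The argument streamlines the Fejér analysis of the hybrid proximal extragradient method of Solodov and Svaiter, but uses no result from that theory.

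**Keywords**—variational inequalities, inexact alternating direction method, relative error criterion, global convergence

## I. INTRODUCTION

Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathcal X\to\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ be given. We study the variational inequality (VI) that asks for $x^*\in S$ with

$$
(x-x^*)^\top f(x^*)\ge0\quad\forall x\in S,\qquad S=\{x\in\mathcal X\mid Ax=b\}. \tag{1}
$$

Its primal-dual form, VI$(F,\mathcal U)$, includes a multiplier $y$ for the equality constraint and asks for $u^*\in\mathcal U$ with

$$
(u-u^*)^\top F(u^*)\ge0\quad\forall u\in\mathcal U, \tag{2}
$$

where

$$
u=\begin{pmatrix}x\\y\end{pmatrix},\qquad
F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad
\mathcal U=\mathcal X\times\mathbb R^m.
$$

Methods of alternating direction type [2] solve a subproblem in $x$ and then update $y$. The subproblem can be made easier by adding a proximal term and accepting an approximate solution [3, 4]. Sun and Liu [1] allow an error proportional to the proximal step and compensate for it by correcting $x$. Their main theorem states that the iterates converge to a solution of (2), if one exists and $f$ is continuous and monotone. Its proof uses a search direction, two lemmas, and a comparison of two cluster points.

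The simplest earlier argument we know comes from the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [5], of which the method in [1] is an instance in a weighted norm. The HPE proofs in [6, 7] work with two relations. A descent estimate controls the iterates, and an inclusion for a maximal monotone operator identifies their limit.

Can one elementary inequality do both jobs? We show that it can, and that it can be read directly from the subproblem. The descent mechanism and its constant are due to [5]. The identity behind our affine function is known from the complexity analysis of HPE; see [8] and [9, Lemma 3.6(a)]. Keeping the test point free is also customary in rate estimates, such as [10]. Our contribution is to arrange these ideas into a shorter complete proof.

Section II fixes the notation and assumptions. Section III recalls the method and proves the theorem. Section IV compares the proofs and illustrates the hypotheses, and Section V concludes.

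## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm. For parameters $r,\beta>0$, put

$$
G=\begin{pmatrix}rI_n&0\\0&I_m/\beta\end{pmatrix},\qquad
\|u\|_G^2=u^\top Gu=r\|x\|^2+\frac1\beta\|y\|^2.
$$

**Assumption**

(A1) The set $\mathcal U^*$ of solutions of (2) is nonempty.

(A2) The mapping $f$ is continuous on $\mathcal X$, and $(x-x')^\top(f(x)-f(x'))\ge0$ for all $x,x'\in\mathcal X$.

Under (A2), $F$ is continuous on $\mathcal U$. It is also monotone, because the terms containing $A$ cancel:

$$
(u-u')^\top(F(u)-F(u'))=(x-x')^\top(f(x)-f(x'))\ge0.
$$

No Lipschitz condition on $f$, rank condition on $A$, or bound on $\mathcal X$ is imposed. The further assumption in [1] that projection onto $\mathcal X$ is easy concerns only the implementation.

## III. ALGORITHM AND GLOBAL CONVERGENCE

The method of Sun and Liu is as follows.

**The Inexact ADM [1]**

**Step 0.** Fix $r,\beta>0$, $v\in(0,1)$ and $u^0=(x^0,y^0)\in\mathcal U$. Perform Steps 1 and 2 for $k=0,1,2,\dots$

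**Step 1.** Find $\tilde x^k\in\mathcal X$ and $\xi^k\in\mathbb R^n$ such that the vector

$$
g^k=f(\tilde x^k)-A^\top[y^k-\beta(A\tilde x^k-b)]+r(\tilde x^k-x^k)+\xi^k
$$

satisfies

$$
(x-\tilde x^k)^\top g^k\ge0\quad\forall x\in\mathcal X, \tag{3}
$$

and the error satisfies

$$
\|\xi^k\|\le vr\|x^k-\tilde x^k\|. \tag{4}
$$

**Step 2.** Define $u^{k+1}=(x^{k+1},y^{k+1})$ by

$$
x^{k+1}=\tilde x^k+\frac1r\xi^k,\qquad y^{k+1}=y^k-\beta(A\tilde x^k-b). \tag{5}
$$

**Remark 3.1.** In computation, the method stops once $\|x^k-\tilde x^k\|+\|y^k-y^{k+1}\|<\varepsilon$. The theorem concerns the sequence obtained without this test. The proof shows that the tested quantity tends to zero, so the test is eventually met for every $\varepsilon>0$.

**Theorem 3.1** (Sun and Liu [1, Theorem 3.1]). *Under (A1) and (A2), every sequence $\{u^k\}$ generated by the inexact ADM converges to a solution of* VI$(F,\mathcal U)$.

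**Proof.** Put $\tilde u^k=(\tilde x^k,y^{k+1})\in\mathcal U$. Since $u^{k+1}-\tilde u^k=(\xi^k/r,0)$, condition (4) gives

$$
\|u^{k+1}-\tilde u^k\|_G\le v\|u^k-\tilde u^k\|_G. \tag{6}
$$

The function

$$
\varphi_k(u)=\|u^k-u\|_G^2-\|u^{k+1}-u\|_G^2+2(u-\tilde u^k)^\top F(\tilde u^k)
$$

is affine in $u$, and by (5) half of its gradient is

$$
F(\tilde u^k)+G(u^{k+1}-u^k)=\begin{pmatrix}g^k\\0\end{pmatrix}.
$$

Thus (3) says exactly that $\tilde u^k$ minimizes $\varphi_k$ on $\mathcal U$. Bounding the minimum by (6), we obtain

$$
\boxed{\ \varphi_k(u)\ge\varphi_k(\tilde u^k)\ge(1-v^2)\|u^k-\tilde u^k\|_G^2\quad\forall u\in\mathcal U.\ } \tag{7}
$$

For any $u^*\in\mathcal U^*$, monotonicity and (2) give $(u^*-\tilde u^k)^\top F(\tilde u^k)\le(u^*-\tilde u^k)^\top F(u^*)\le0$. So (7) at $u=u^*$ shows that $\|u^k-u^*\|_G^2$ decreases in step $k$ by at least $(1-v^2)\|u^k-\tilde u^k\|_G^2$. Hence $\{u^k\}$ is bounded and $u^k-\tilde u^k\to0$.

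Take a convergent subsequence $u^{k_j}\to u^\infty$. Then $\tilde u^{k_j}\to u^\infty$, so $u^\infty$ lies in the closed set $\mathcal U$, and $u^{k_j+1}\to u^\infty$ by (6). Continuity and (7) now give

$$
2(u-u^\infty)^\top F(u^\infty)=\lim_{j\to\infty}\varphi_{k_j}(u)\ge0\quad\forall u\in\mathcal U.
$$

Thus $u^\infty\in\mathcal U^*$, and we may take $u^*=u^\infty$ above. The sequence $\|u^k-u^\infty\|_G$ is then nonincreasing and has a subsequence tending to zero. Therefore $u^k\to u^\infty$. ∎

**Remark 3.2.** The proof uses less than was assumed.

- The set $\mathcal X$ must be closed, but its convexity is not used once the iterates are given.
- Continuity of $f:\mathcal X\to\mathbb R^n$ is used only at $x^\infty$. This point lies in $S$, since $\beta(A\tilde x^k-b)=y^k-y^{k+1}\to0$.
- Monotonicity is used only through $(u-u^*)^\top F(u)\ge0$ for all $u\in\mathcal U$ and $u^*\in\mathcal U^*$. Relaxations of this Minty type are familiar for other methods; see [11, Section 4.2].

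## IV. COMPARISON AND EXAMPLES

To reach Theorem 3.1 through HPE, one introduces the normal cone $N_{\mathcal U}$ and the operator $T=G^{-1}(F+N_{\mathcal U})$, which is maximal monotone in the $G$-inner product. Relations (3) and (5) give $u^k-u^{k+1}\in T(\tilde u^k)$, and (6) is the HPE error condition. The HPE convergence theorem then contains all the remaining work, so its proof belongs in the comparison.

**TABLE I. Ingredients of the proofs**

| Proof | Supporting results | Why a cluster point is a solution | Why the whole sequence converges |
|---|---|---|---|
| Sun and Liu [1] | Lemmas 3.1, 3.2 | Return to the subproblem | Contradiction from two cluster points |
| Svaiter [6] | Propositions 2.2, 2.4, 2.6; Lemma 2.9; Theorems 3.1, 4.3 | Closedness of the enlargement of $T$ | Opial's lemma |
| Alves, Lorenz and Naldi [7] | Propositions 2.3, 2.4; Lemma 2.5 | Closedness of the graph of $T$ | Opial's lemma |
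| Section III | None | Inequality (7) | Inequality (7) |

The results of [6, 7] are more general, and part of their length comes from working in Hilbert space. Specializing them to continuous mappings in $\mathbb R^n$ would already remove Opial's lemma and the need for maximality. The further saving here is more modest. The inclusion, the norm expansions and the descent estimate are replaced by one statement, that $\tilde u^k$ minimizes $\varphi_k$, which is checked by computing one gradient. After (7), the subproblem is never used again.

The following examples show why two of the hypotheses take the form they do. In both, $n=m=1$, $\mathcal X=\mathbb R$, $A=1$, $b=0$ and $r=\beta=1$, and the only solution of (2) is $(0,0)$.

**Example 4.1** (the tolerance cannot be $v=1$). Let $f=0$ and $u^0=(1,0)$. The choices $\tilde x^k=0$ and $\xi^k=1$ give $g^k=0$ and satisfy (4) with $v=1$. By (5), $u^k=(1,0)$ for every $k$.

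**Example 4.2** (continuity of the restriction $f|_S$ is not enough). In [1], $f$ is introduced as a continuous mapping on $S$, although the method evaluates it outside $S$. Let $f(x)=2x+\operatorname{sign}x$, with $f(0)=0$. This mapping is monotone on $\mathbb R$, and its restriction to $S=\{0\}$ is continuous. The choices

$$
u^k=(2^{-k},\,1+2^{-k}),\qquad \tilde x^k=2^{-k-1},\qquad \xi^k=0
$$

give $g^k=0$ and satisfy (3)–(5). Yet $u^k\to(0,1)$, which is not a solution. Continuity in [1] must therefore be understood relative to $\mathcal X$, at least at the points of $S$. By Remark 3.2, our proof covers that reading.

## V. CONCLUSION

For a continuous monotone mapping with a primal-dual solution and a fixed tolerance $v<1$, convergence of the inexact ADM follows from the fact that each intermediate point minimizes an affine function. The proof rests on the known Fejér mechanism and shortens its execution. Beyond direct calculation, it uses only the convergence of bounded monotone real sequences and the Bolzano–Weierstrass theorem.
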